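\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\ns}{\lfloor ns\rfloor}
\DeclareMathOperator{\sgn}{sgn}

\title{Fluctuations of the Gromov--Hausdorff Distance for Random Walks in $\ell_p$-Spaces of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Let $p\in[1,\infty)$. The rescaled path of a random walk with $n$ steps in $\R^d$, taken with the $\ell_p$-metric, is known to approach a multiple of the Wiener spiral as $n,d\to\infty$ if the components of a step are centered, uncorrelated, identically distributed and $2p$-integrable. We show that a moment of order $\max(p,2)$ suffices, and then study the size of the Gromov--Hausdorff distance to the limit. Given a moment of order $q>2$ with $q\geq p$, its expectation is $O(d^{-1/2}+n^{-\gamma})$ for each $\gamma<1/2-1/q$. If also $d=O(n^{2\gamma})$, then the distance multiplied by $\sqrt d$ converges in distribution to an explicit functional of a Gaussian field. For independent components with a moment of order $\max(2p,3)$, we find the exact asymptotics of the distance whenever $d/n$ has a limit in $[0,\infty]$. None of the exponents $\max(p,2)$, $1/2-1/q$ and $\max(2p,3)$ can be improved.

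\section{Introduction}

Let $X_1^{(d)},X_2^{(d)},\ldots$ be independent copies of a random vector in $\R^d$. The random walk with these steps and its path up to time $n$ are
\[
S_0^{(d)}=0,\qquad S_k^{(d)}=X_1^{(d)}+\cdots+X_k^{(d)},\qquad
\sZ_n^{(d)}=\{S_0^{(d)},\ldots,S_n^{(d)}\}.
\]

Kabluchko and Marynych \cite{KM} gave conditions under which $n^{-1/2}\sZ_n^{(d)}$ with the Euclidean metric converges in probability, as $n,d\to\infty$, to the Wiener spiral $([0,1],\sqrt{|t-s|})$. Later work treats heavy-tailed steps \cite{KMR,JM}, bridges \cite{JinB}, and multiple and set-indexed sums \cite{JMM}.

Metric spaces are compared here by the \emph{Gromov--Hausdorff distance}. By \cite[Theorem~7.3.25]{BBI}, it can be written as
\begin{equation}\label{eq:GH}
d_{GH}\big((X,\rho_X),(Y,\rho_Y)\big)
=\frac12\inf_{\mathcal R}\ \sup_{(x,y),(x',y')\in\mathcal R}|\rho_X(x,x')-\rho_Y(y,y')|.
\end{equation}
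The infimum runs over \emph{correspondences}, that is, sets $\mathcal R\subset X\times Y$ which project onto both factors. The supremum is called the \emph{distortion} of $\mathcal R$.

Throughout the paper $p\in[1,\infty)$ and
\begin{equation}\label{eq:step}
X_1^{(d)}=d^{-1/p}(\xi_1,\ldots,\xi_d),
\end{equation}
where the $\xi_i$ are uncorrelated and each has the law of a fixed centered random variable $\xi$ with variance $\sigma^2\in(0,\infty)$. Their joint law may change with $d$. Put $M_p=\E|\sN|^p$ for a standard normal variable $\sN$, and
\[
D_n=\frac{2}{\sigma M_p^{1/p}}\,
d_{GH}\Big(\big(n^{-1/2}\sZ_n^{(d)},\|\cdot\|_p\big),
\big([0,1],\sigma M_p^{1/p}\sqrt{|t-s|}\big)\Big).
\]
Jin \cite[Theorem~1.1]{Jin} proved that $D_n\to0$ in probability if $\E|\xi|^{2p}<\infty$ and $d=d(n)\to\infty$. Fluctuations have been studied for a single distance: see \cite[Section~3]{KM} for the Euclidean norm of the endpoint, and \cite{BM} for the $\ell_p$-norm of a vector with independent components. We are not aware of a rate or a limit law for $D_n$, even for $p=2$.

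The proofs in \cite{KM,Jin} match the $k$-th point of the walk with the time $k/n$, which bounds $D_n$ only from above. A limit law requires control of all correspondences. The time change $t\mapsto t+\eps h(t)$ alters the metric of the spiral, to first order, by $\eps\,\partial h$, where
\[
\partial h(s,t)=\frac{h(t)-h(s)}{2\sqrt{t-s}},\qquad s<t,
\]
and such perturbations are invisible to $d_{GH}$. Let $\sC_0$ be the space of continuous functions on $\T=\{(s,t):0\leq s\leq t\leq1\}$ which vanish on the diagonal. For $g\in\sC_0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(g)=\inf\Big\{\sup_{s<t}|g(s,t)-\partial h(s,t)|:\ h\in C[0,1],\ h(0)=h(1)=0\Big\}.
\end{equation}
Furthermore, let $B$ be a standard Brownian motion and
\[
f(L,y)=\frac{|y|^p-M_pL^p}{pM_pL^{p-1}},\quad L>0,\qquad f(0,0)=0.
\]
Denote by $G$ the centered Gaussian field on $\T$ with the same covariance as the field $f(\sqrt{t-s},B_t-B_s)$. For $p=2$, the covariance of its values at two intervals $I,J$ is $|I\cap J|^2/(2\sqrt{|I||J|})$. We take a version of $G$ in $\sC_0$, see Lemma~\ref{lem:f}. Since $|G(0,1)|\leq\Lambda(G)\leq\sup|G|$, the variable $\Lambda(G)$ is almost surely positive and finite.

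\begin{theorem}[Uncorrelated components]\label{thm:A}
Let $p\in[1,\infty)$ and let the steps be given by \eqref{eq:step}.
\begin{enumerate}[(i)]
\item If $\E|\xi|^{\max(p,2)}<\infty$ and $d=d(n)\to\infty$, then $\E D_n\to0$.
\item Let $\E|\xi|^q<\infty$ for some $q>2$ with $q\geq p$, and let $0<\gamma<1/2-1/q$. Then
\[
\E D_n\leq C\big(d^{-1/2}+n^{-\gamma}\big)\quad\text{for all }n,d\geq1,
\]
where $C$ depends only on $p,q,\gamma$ and the law of $\xi$.
\item If, in the setting of (ii), $d=d(n)\to\infty$ and $d=O(n^{2\gamma})$, then $\sqrt d\,D_n\to\Lambda(G)$ in distribution.
\end{enumerate}
\end{theorem}

For $p=2$, the convergence in probability in (i) is due to \cite{KM}. For every $p>1$, part (ii) applies with $q=2p$ under the assumptions of \cite{Jin}.

If the components are independent, the growth restriction on $d$ can be removed. The discreteness of the path then enters through the constant
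\begin{equation}\label{eq:kappa}
\kappa=\sup_{k\geq1}\max\big\{\sqrt k-a_{k-1},\ a_k-\sqrt{k-1}\big\},
\end{equation}
where $a_k=\sigma^{-1}(\E|W_k|^p/M_p)^{1/p}$ and $W_k$ is the sum of $k$ independent copies of $\xi$. Always $\kappa\geq1$, with equality if $p=2$ or if $\xi$ is Gaussian.

\begin{theorem}[Independent components]\label{thm:B}
Let $p\in[1,\infty)$. Assume that the $\xi_i$ in \eqref{eq:step} are independent, $\E|\xi|^{\max(2p,3)}<\infty$, $d=d(n)\to\infty$ and $\sqrt{d/n}\to\lambda\in[0,\infty]$. Then $\kappa<\infty$, and
\begin{align*}
\sqrt d\,D_n&\to\max\{\Lambda(G),\lambda\kappa\}&&\text{in distribution if }\lambda<\infty,\\
\sqrt n\,D_n&\to\kappa&&\text{in probability if }\lambda=\infty.
\end{align*}
\end{theorem}

A finite variance is needed to define the limit space. The next result shows that the other exponents are also optimal.

\begin{theorem}[Optimality of the exponents]\label{thm:C}
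Let $p\in[1,\infty)$.
\begin{enumerate}[(i)]
\item If the $\xi_i$ are independent and $\E|\xi|^p=\infty$, then $D_n\to\infty$ in probability for some $d(n)\to\infty$.
\item Let $q>2$, $q\geq p$ and $\gamma>1/2-1/q$. There are steps \eqref{eq:step} with $\E|\xi|^q<\infty$ such that $n^\gamma D_n\to\infty$ in probability for $d=\lceil n^{2\gamma}\rceil$.
\item Let $2\leq q<\max(2p,3)$. There are steps \eqref{eq:step} with independent components and $\E|\xi|^q<\infty$ such that $\sqrt n\,D_n\to\infty$ in probability for some $d(n)\geq n$.
\end{enumerate}
\end{theorem}

We do not settle the boundary case $\gamma=1/2-1/q$ of Theorem~\ref{thm:A}.

Section~\ref{sec:mom} collects the moment estimates. In Section~\ref{sec:metric} we prove functional limit theorems for the distances between the points of the walk. Section~\ref{sec:GH} gives a deterministic expansion of the Gromov--Hausdorff distance and ends with the proofs of the three theorems above.

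\section{Moment and maximal inequalities}\label{sec:mom}

By scaling, assume from now on that $\sigma=1$. Positive constants $c,C$ may depend on the exponents involved and on the law of $\xi$, but not on $n$, $d$ or the joint law of the components. We start with three classical inequalities.

\begin{lemma}[Doob, Burkholder and Rosenthal inequalities. See Theorems 2.2 and 2.10--2.12 in \cite{HH}]\label{lem:BR}
Let $r\geq2$, and let $\zeta_1,\ldots,\zeta_n$ be martingale differences for a filtration $(\sF_j)$, with partial sums $T_k$. Then $\|T_n\|_{L^r}$ is comparable, up to factors depending only on $r$, with each of
\[
\big\|\max_k|T_k|\big\|_{L^r},\qquad
\Big\|\Big(\sum_j\zeta_j^2\Big)^{1/2}\Big\|_{L^r},\qquad
\Big\|\Big(\sum_j\E(\zeta_j^2\mid\sF_{j-1})\Big)^{1/2}\Big\|_{L^r}+\big\|\max_j|\zeta_j|\big\|_{L^r}.
\]
\end{lemma}

\begin{lemma}[Hoffmann-J{\o}rgensen inequality]\label{lem:HJ}
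Let $\zeta_1,\ldots,\zeta_m$ be i.i.d.\ centered vectors in a finite-dimensional normed space, with partial sums $T_k$, and let $T^*=\max_k\|T_k\|$. For $r\geq1$ and $x>0$,
\[
\P\{T^*>x\}\leq C_r\big(\E\|T_m\|/x\big)^r+C_rm\,\P\{\|\zeta_1\|>x/C_r\},
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
By \cite[Proposition~6.7]{LT}, $\P\{T^*>4x\}\leq\P\{T^*>x\}^2+m\P\{\|\zeta_1\|>x\}$. Iterate this $j$ times, where $2^j\geq r$, and use Doob's bound $\P\{T^*>x\}\leq\E\|T_m\|/x$.
\end{proof}

In particular, $W_m^*=\max_{k\leq m}|W_k|$ satisfies
\begin{equation}\label{eq:tail}
\P\{W_m^*>y\sqrt m\}\leq C_ry^{-r}+C_rm\,\P\{|\xi|>y\sqrt m/C_r\}.
\end{equation}
Let $r>q\geq2$. The integral of the right-hand side against $y^{q-1}\,dy$ over $(K,\infty)$ is at most $CK^{q-r}+C\,\E|\xi|^q\one_{|\xi|>K/C_r}$. Hence,
\begin{equation}\label{eq:UI}
\big\{(W_m^*/\sqrt m)^q,\ m\geq1\big\}\ \text{is uniformly integrable if }q\geq2\text{ and }\E|\xi|^q<\infty.
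\end{equation}

\begin{lemma}[Bracketing inequality. See Lemma 19.34 in \cite{vdV}]\label{lem:br}
Let $\zeta_1,\ldots,\zeta_d$ be i.i.d.\ with law $P$. Consider a finite class of measurable functions $\psi$ with $|\psi|\leq\Psi$ and $\|\psi\|_{L^2(P)}<\theta$. Let $N(x)$ be the least number of brackets $[\psi_-,\psi_+]$ with $\|\psi_+-\psi_-\|_{L^2(P)}<x$ which cover the class, and put $\mathcal L(x)=\max(1,\log N(x))^{1/2}$. Then, with an absolute constant $C$,
\[
\E\max_\psi\Big|d^{-1/2}\sum_{i=1}^d\big(\psi(\zeta_i)-\E\psi(\zeta_i)\big)\Big|
\leq C\int_0^\theta\mathcal L(x)\,dx+C\sqrt d\int_{\{\Psi>\sqrt d\,\theta/\mathcal L(\theta)\}}\Psi\,dP.
\]
\end{lemma}

Rates for the convergence of moments go back to von Bahr \cite{vB}. We prove the version needed here.

\begin{theorem}[Refined moment convergence]\label{thm:mom}
If $\E|\xi|^{\max(2p,3)}<\infty$, then $(a_k)$ is nondecreasing and $a_k-\sqrt k\to0$. In particular, $\kappa<\infty$.
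\end{theorem}

\begin{proof}
Monotonicity follows from Jensen's inequality. Put $r=\max(2p,3)$ and
\[
\Delta_k(x)=\sqrt k\big(\P\{W_k\leq x\sqrt k\}-\P\{\sN\leq x\}\big).
\]
Since $r\geq3$ and $\E|\xi|^r<\infty$, the non-uniform Berry--Esseen bound \cite[Chapter~V]{Pet} gives $|\Delta_k(x)|\leq C(1+|x|)^{-r}$. For fixed $t\neq0$,
\[
\E e^{itW_k/\sqrt k}=e^{-t^2/2}\Big(1-\frac{it^3\E\xi^3}{6\sqrt k}\Big)+o(k^{-1/2}),
\]
and so
\[
\int\sin(tx)\Delta_k(x)\,dx=t^{-1}\sqrt k\big(\E\cos(tW_k/\sqrt k)-e^{-t^2/2}\big)\to0.
\]
These integrals are bounded uniformly in $t$ and $k$. By Fourier inversion, $\int\psi\Delta_k\,dx\to0$ for all odd Schwartz functions $\psi$. By approximation, the same holds for all odd $\psi$ with $\int|\psi(x)|(1+|x|)^{-r}dx<\infty$. The choice $\psi(x)=p|x|^{p-1}\sgn x$ yields $\E|W_k/\sqrt k|^p=M_p+o(k^{-1/2})$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:f}
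For $L,L'>0$ and $y,y'\in\R$,
\begin{equation}\label{eq:f}
|f(L,y)-f(L',y')|\leq C\big(1+|y|/L+|y'|/L'\big)^p\big(|y-y'|+|L-L'|\big).
\end{equation}
The field $G$ has a version with paths in $\sC_0$.
\end{lemma}

\begin{proof}
The function $f$ is locally Lipschitz for $L>0$, with partial derivatives bounded by $C(1+|y|/L)^p$. On a segment, the ratio $|y|/L$ is largest at an endpoint. This proves \eqref{eq:f}. It follows that $\E(G(s,t)-G(s',t'))^2\leq C(|s-s'|+|t-t'|)$. Since $G$ is Gaussian, Kolmogorov's criterion applies.
\end{proof}

\section{Fluctuations of the $\ell_p$-metric of random walks}\label{sec:metric}

Write $X_j^{(d)}=d^{-1/p}(\xi_{j,1},\ldots,\xi_{j,d})$ and $W_{k,i}=\xi_{1,i}+\cdots+\xi_{k,i}$, and let $\sF_j$ be generated by the first $j$ steps. We study the pseudometric
\[
\rho_n(k,l)=\frac{\|S_l^{(d)}-S_k^{(d)}\|_p}{M_p^{1/p}\sqrt n}
=\frac1{\sqrt n}\Big(\frac1{dM_p}\sum_{i=1}^d|W_{l,i}-W_{k,i}|^p\Big)^{1/p}.
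\]
Let $\T_n$ be the set of integer pairs $e=(k,l)$ with $0\leq k\leq l\leq n$, and put $|e-e'|=\max(|k-k'|,|l-l'|)$. For fields $Z_n$ on $\T_n$ and a continuous field $Z$ on $\T$, the notation $Z_n\Rightarrow Z$ means that $(s,t)\mapsto Z_n(\ns,\nt)$ converges to $Z$ in distribution under the supremum norm. By \cite[Theorem~18.14]{vdV}, this holds if the finite-dimensional distributions converge and
\begin{equation}\label{eq:equi}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\E\max_{|e-e'|\leq\eta n}|Z_n(e)-Z_n(e')|=0.
\end{equation}

For any choice of indices $i_n\neq i_n'$, Lindeberg's theorem shows that
\begin{equation}\label{eq:pair}
n^{-1/2}\big(W_{\nt,i_n},W_{\nt,i_n'}\big)\to(B_t,B_t')
\end{equation}
in the sense of finite-dimensional distributions, where $B'$ is an independent copy of $B$. Indeed, the summands have the identity covariance matrix, and their squared norms are uniformly integrable because the marginal law is fixed.

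\begin{lemma}\label{lem:LLN}
Let $d=d(n)\to\infty$. Let $\zeta_{n,1},\ldots,\zeta_{n,d}$ be identically distributed, with $\{\zeta_{n,1},n\geq1\}$ uniformly integrable. Suppose that, for any $i_n\neq i_n'$, the pair $(\zeta_{n,i_n},\zeta_{n,i_n'})$ converges in distribution to two independent copies of $\zeta$. Then $d^{-1}\sum_i\zeta_{n,i}\to\E\zeta$ in $L^1$.
\end{lemma}

\begin{proof}
After a continuous truncation, we may assume that the variables are uniformly bounded. Choosing the pair with the largest covariance shows that the variance of the average tends to zero. Its mean tends to $\E\zeta$.
\end{proof}

The next proof uses the grid argument of \cite{KM,Jin}, with uniform integrability in place of their martingale bounds.

\begin{theorem}[Uniform convergence under a finite variance]\label{thm:var}
If $p\in[1,2]$ and $d=d(n)\to\infty$, then $\E\max_{\T_n}|\rho_n(k,l)-\sqrt{(l-k)/n}|\to0$.
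\end{theorem}

\begin{proof}
By \eqref{eq:UI}, \eqref{eq:pair} and Lemma~\ref{lem:LLN}, $\rho_n(\ns,\nt)\to\sqrt{t-s}$ in $L^1$ for fixed $s\leq t$. For $n\geq m$ and $0\leq j<m$, put
\[
k_j=\lfloor nj/m\rfloor,\qquad k_m=n,\qquad
\omega_{j,i}=n^{-1}\max_{k_j\leq k\leq k_{j+1}}|W_{k,i}-W_{k_j,i}|^2.
\]
Since $p\leq2$, we have $\rho_n(k_j,k)^2\leq Cd^{-1}\sum_i\omega_{j,i}$ for $k_j\leq k\leq k_{j+1}$. Thus, for each $\eps>0$,
\[
\E\max_j\max_{k_j\leq k\leq k_{j+1}}\rho_n(k_j,k)^2
\leq C\eps+C\max_j\E\big(m\omega_{j,1}\one_{m\omega_{j,1}>m\eps}\big).
\]
By \eqref{eq:UI}, the last term tends to zero as $m\to\infty$, uniformly in $n\geq m$. The triangle inequality and the convergence at the grid points complete the proof.
\end{proof}

\begin{lemma}[Taking the $p$-th root]\label{lem:root}
Let $V_n\geq0$ be a random and $L_n\geq0$ a deterministic field on $\T_n$, with $V_n=0$ wherever $L_n=0$. Put $U_n=(V_n^p-L_n^p)/(pL_n^{p-1})$, and $U_n=0$ wherever $L_n=0$. Then $|V_n-L_n|\leq p|U_n|$. If $d\to\infty$, $\max_{\T_n}|L_n(k,l)-\sqrt{(l-k)/n}|\to0$ and $\sqrt d\,U_n\Rightarrow G$, then $\sqrt d\,(V_n-L_n)\Rightarrow G$.
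\end{lemma}

\begin{proof}
The first claim follows from $|x-1|\leq|x^p-1|$ for $x\geq0$. For fixed $\eta>0$, Taylor's formula gives $V_n-L_n=U_n+O(U_n^2)$ uniformly over $l-k\geq\eta n$. On $l-k<\eta n$, both $\sqrt d\,|U_n|$ and $\sqrt d\,|V_n-L_n|$ are at most $p\sqrt d\max_{l-k<\eta n}|U_n|$. Since $G\in\sC_0$, this bound tends to zero in probability as $n\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\begin{theorem}[Fluctuations for uncorrelated components]\label{thm:unc}
Under the assumptions of Theorem~\ref{thm:A}(ii),
\begin{equation}\label{eq:rate}
\E\max_{\T_n}\big|\rho_n(k,l)-\sqrt{(l-k)/n}\big|\leq C(d^{-1/2}+n^{-\gamma}).
\end{equation}
If also $d\to\infty$ and $d=O(n^{2\gamma})$, then $\sqrt d\,\big(\rho_n(k,l)-\sqrt{(l-k)/n}\big)\Rightarrow G$.
\end{theorem}

The proof needs a truncation and two lemmas. Put $\beta=2n^{1/q-1/2}$ and
\[
\xi'_{j,i}=\xi_{j,i}\one_{|\xi_{j,i}|\leq n^{1/q}}-\E\xi\one_{|\xi|\leq n^{1/q}},\qquad
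x_{j,i}=n^{-1/2}\xi'_{j,i},\qquad v=\E x_{1,1}^2.
\]
Then $|x_{j,i}|\leq\beta$ and $v\leq1/n\leq\beta^2$. The differences $\xi''_{j,i}=\xi_{j,i}-\xi'_{j,i}$ satisfy $\|\xi''_{j,i}\|_{L^2}\leq C\beta$ and $\|\xi''_{j,i}\|_{L^q}\leq C$. In particular, $|\sqrt{nv}-1|\leq C\beta$. The left-hand side of \eqref{eq:rate} is bounded uniformly in $n,d$ by \eqref{eq:UI}, so we may assume that $n\geq2$ and $nv\geq1/2$. Since the original components are orthonormal,
\begin{equation}\label{eq:orth}
\bigg|\Big\|\sum_{i=1}^db_i\xi'_{j,i}\Big\|_{L^2}-\|b\|_2\bigg|\leq C\beta\sqrt d\,\|b\|_2,\qquad b\in\R^d.
\end{equation}

For $e=(k,l)\in\T_n$, define
\[
y_{e,i}=\sum_{k<j\leq l}x_{j,i},\qquad L_e=\big(\beta^2+(l-k)v\big)^{1/2},\qquad
\rho_n'(e)=\Big(\frac1{dM_p}\sum_{i=1}^d|y_{e,i}|^p\Big)^{1/p}.
\]
Lemma~\ref{lem:BR} gives $\|\max_{k\leq n}|\sum_{j\leq k}\xi''_{j,i}|\|_{L^q}\leq C\beta\sqrt n$. As $p\leq q$, we obtain
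\begin{equation}\label{eq:trunc}
\E\max_e|\rho_n(e)-\rho'_n(e)|+\max_e\big|L_e-\sqrt{(l-k)/n}\big|\leq C\beta.
\end{equation}
In view of Lemma~\ref{lem:root}, it remains to study
\[
F_{e,i}=f(L_e,y_{e,i}),\qquad
U_n(e)=\frac1d\sum_{i=1}^dF_{e,i}=\frac{\rho_n'(e)^p-L_e^p}{pL_e^{p-1}}.
\]

In \cite{Jin}, the $p$-th power of the norm is split into a martingale and an increasing process. We first smooth $|y|^p$ by the heat semigroup, as in Lindeberg's method and the Clark--Ocone formula. The martingale then accounts for all but a small remainder.

\begin{lemma}[Martingale approximation]\label{lem:mart}
For $e=(k,l)\in\T_n$, put $u(\tau,y)=\E|y+\sqrt\tau\sN|^p$, $\tau_j=\beta^2+(l-j)v$ and
\[
H^e_{j,i}=\frac{u_y(\tau_j,y_{(k,j-1),i})}{pM_pL_e^{p-1}}\quad\text{if }k<j\leq l,
\qquad H^e_{j,i}=0\quad\text{otherwise}.
\]
Then $F_{e,i}=\sum_{j=1}^nH^e_{j,i}x_{j,i}+R_{e,i}$, where, for every $r\geq2$,
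\[
\|F_{e,i}\|_{L^r}+\big\|\max_j|H^e_{j,i}|\big\|_{L^r}\leq C,\qquad
\|R_{e,i}\|_{L^r}\leq C\beta\log n.
\]
\end{lemma}

\begin{proof}
Omit the index $i$, and write $y_j=y_{(k,j)}$ and $K=L_e+\max_{k\leq j\leq l}|y_j|$. By Lemma~\ref{lem:BR}, each moment of $K/L_e$ is bounded uniformly in $n$ and $e$. Differentiating $|\cdot|^p$ once and the Gaussian density $m-1$ times gives
\[
|\partial_y^mu(\tau,y)|\leq C\tau^{(1-m)/2}(\sqrt\tau+|y|)^{p-1},\qquad m=1,2,3.
\]
Hence $|H^e_j|\leq C(K/L_e)^{p-1}$. Also $|F_e|\leq C(K/L_e)^p$, which proves the first bound.

We have $u(\tau_k,0)=M_pL_e^p$ and $|u(\tau_l,y_l)-|y_l|^p|\leq C\beta K^{p-1}$. Furthermore, $u(\tau_{j-1},y)=\E u(\tau_j,y+\sqrt v\sN)$. Expanding $u(\tau_j,\cdot)$ at $y_{j-1}$ and using $|x_j|,\sqrt v\leq\beta\leq K$, we get
\begin{multline*}
u(\tau_j,y_j)-u(\tau_{j-1},y_{j-1})\\
=u_y(\tau_j,y_{j-1})x_j+\tfrac12u_{yy}(\tau_j,y_{j-1})(x_j^2-v)
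+O\big(\beta K^{p-1}(x_j^2+v)/\tau_j\big).
\end{multline*}
Sum this over $k<j\leq l$, and put $Q=\sum_{k<j\leq l}(x_j^2+v)/\tau_j$. The error terms add up to at most $C\beta K^{p-1}Q$. The terms with $u_{yy}$ are martingale differences. Since $(x_j^2-v)^2\leq\beta^2(x_j^2+v)$, their squares add up to at most $C\beta^2K^{2p-2}Q$.

The summands of $Q$ are independent and lie in $[0,2]$. Moreover, $\E Q\leq2\sum_{m=1}^n1/m$ because $v\leq\beta^2$. Thus $\|Q\|_{L^{2r}}\leq C\log n$ by Lemma~\ref{lem:BR}. After division by $pM_pL_e^{p-1}$, the same lemma and the Cauchy--Schwarz inequality give the bound on $R_e$.
\end{proof}

\begin{lemma}[Increment bound]\label{lem:inc}
For $r\geq2$ and $e,e'\in\T_n$,
\[
\|U_n(e)-U_n(e')\|_{L^r}\leq C\sqrt{|e-e'|/(nd)}+C\beta\log n.
\]
\end{lemma}

\begin{proof}
Put $b_{j,i}=H^e_{j,i}-H^{e'}_{j,i}$ and $\delta=\sqrt{|e-e'|/n}$. By \eqref{eq:f} and Lemma~\ref{lem:BR}, $\|F_{e,i}-F_{e',i}\|_{L^r}\leq C(\delta+\beta)$. Apply Lemma~\ref{lem:BR} to a single component, bounding the conditional variance by the martingale. Together with Lemma~\ref{lem:mart}, this gives
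\begin{equation}\label{eq:rev}
\Big\|\Big(\frac1n\sum_jb_{j,i}^2\Big)^{1/2}\Big\|_{L^r}
\leq C\Big\|\sum_jb_{j,i}x_{j,i}\Big\|_{L^r}\leq C(\delta+\beta\log n).
\end{equation}
Now consider the martingale differences $\zeta_j=d^{-1}\sum_ib_{j,i}x_{j,i}$. By Lemma~\ref{lem:mart}, $\|\max_j|\zeta_j|\|_{L^r}\leq C\beta$. By \eqref{eq:orth},
\[
\sum_j\E(\zeta_j^2\mid\sF_{j-1})\leq(d^{-1/2}+C\beta)^2\,\frac1d\sum_i\frac1n\sum_jb_{j,i}^2.
\]
Minkowski's inequality in $L^{r/2}$, \eqref{eq:rev} and Lemma~\ref{lem:BR} yield
\[
\Big\|\sum_j\zeta_j\Big\|_{L^r}\leq C(d^{-1/2}+\beta)(\delta+\beta\log n)+C\beta.
\]
The averaged remainders add at most $C\beta\log n$. The claim follows, since $\delta\leq1$ and $\beta\leq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
Choose $r\geq8$ so large that $\beta n^{2/r}\log n=o(n^{-\gamma})$, and let $1/n\leq\eta\leq1$. We use dyadic chaining. For $1\leq2^m\leq\eta n$, let $\mathcal P_m$ consist of the pairs of points of $\T_n\cap2^m\mathbb Z^2$ at distance at most $3\cdot2^m$. It has at most $C(n/2^m)^2$ elements. If $|e-e'|\leq\eta n$, rounding the coordinates down to multiples of successive powers of two joins $e$ to $e'$ by a chain with at most two links from each $\mathcal P_m$. By Lemma~\ref{lem:inc},
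\begin{equation}\label{eq:chain}
\begin{split}
\E\max_{|e-e'|\leq\eta n}|U_n(e)-U_n(e')|
&\leq C\sum_{1\leq2^m\leq\eta n}(n/2^m)^{2/r}\Big(\sqrt{2^m/(nd)}+\beta\log n\Big)\\
&\leq C\eta^{1/4}d^{-1/2}+C\beta n^{2/r}\log n.
\end{split}
\end{equation}
Since $U_n(k,k)=-\beta/p$, the case $\eta=1$, Lemma~\ref{lem:root} and \eqref{eq:trunc} prove \eqref{eq:rate}.

Assume now that $d\to\infty$ and $d=O(n^{2\gamma})$. Then $\sqrt d\,\beta n^{2/r}\log n\to0$, so $\sqrt d\,U_n$ satisfies \eqref{eq:equi} and tends to zero on the diagonal. Fix finitely many $(s_m,t_m)\in\T$ with $s_m<t_m$, and real numbers $c_m$. Put
\[
e_m=(\lfloor ns_m\rfloor,\lfloor nt_m\rfloor),\qquad
b_{j,i}=\sum_mc_mH^{e_m}_{j,i},\qquad
\zeta_j=d^{-1/2}\sum_ib_{j,i}x_{j,i}.
\]
By Lemma~\ref{lem:mart}, $\sqrt d\sum_mc_mU_n(e_m)-\sum_j\zeta_j\to0$ in $L^2$, and
\[
\sum_j\E|\zeta_j|^r\leq Cn(\sqrt d\,\beta)^r\to0.
\]
By \eqref{eq:orth},
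\begin{equation}\label{eq:cv}
\sum_j\E(\zeta_j^2\mid\sF_{j-1})=(1+o(1))\int_0^1\frac1d\sum_ib_{\lceil nz\rceil,i}^2\,dz.
\end{equation}

Fix $z\in(0,1)$ different from all $s_m,t_m$. For large $n$, only the intervals with $s_m<z<t_m$ contribute to $b_{\lceil nz\rceil,i}$. For these, $\tau_{\lceil nz\rceil}\to t_m-z>0$ and $L_{e_m}\to\sqrt{t_m-s_m}$. The function $u_y$ is continuous for $\tau>0$. Also, \eqref{eq:pair} holds for the truncated walks, which differ from the original normalised walks by $O(\beta)$ in $L^2$. Hence Lemma~\ref{lem:LLN} applies to the variables $b_{\lceil nz\rceil,i}^2$, whose moments are bounded. By dominated convergence, the integral in \eqref{eq:cv} differs from its mean by $o(1)$ in $L^1$. This mean equals
\[
\frac1{nv}\E\Big(\sum_jb_{j,1}x_{j,1}\Big)^2
=\E\Big(\sum_mc_mF_{e_m,1}\Big)^2+o(1)
\to\E\Big(\sum_mc_mG(s_m,t_m)\Big)^2,
\]
by Lemma~\ref{lem:mart} and the central limit theorem for one component. Thus Lyapunov's condition holds and the conditional variances converge to the required constant. The martingale central limit theorem \cite[Corollary~3.1]{HH} gives $\sqrt d\,U_n\Rightarrow G$. Lemma~\ref{lem:root} and \eqref{eq:trunc} finish the proof.
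\end{proof}

\begin{theorem}[Fluctuations for independent components]\label{thm:ind}
Let the components be independent and $\E|\xi|^{\max(2p,3)}<\infty$. For every sequence $d=d(n)\to\infty$,
\[
\sqrt d\,\big(\rho_n(k,l)-a_{l-k}/\sqrt n\big)\Rightarrow G.
\]
\end{theorem}

\begin{proof}
For $m\geq1$ and $e=(k,l)\in\T_m$, regard $\psi_e=m^{-p/2}|W_l-W_k|^p$ as a function of a one-dimensional path, and put
\[
Y_m(e)=d^{-1/2}\sum_{i=1}^d\big(\psi_e(W_{\cdot,i})-\E\psi_e\big).
\]
The envelopes $\Psi_m=(2W_m^*/\sqrt m)^p$ have uniformly integrable squares by \eqref{eq:UI}.

For $x\in(0,1]$, group the indices $0,\ldots,m$ by the value of $\lfloor k/(mx^2)\rfloor$. There are at most $2x^{-2}$ groups, and the oscillation of $W_k/\sqrt m$ over a group has $L^{2p}$-norm at most $Cx$. Let $k$ and $l$ each range over one group. By H\"older's inequality, the bracket $[\min\psi_{(k,l)},\max\psi_{(k,l)}]$ has $L^2$-size at most $Cx$. In the same way, $\|\psi_e-\psi_{e'}\|_{L^2}\leq C\sqrt{|e-e'|/m}$.

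Consequently, the classes $\{\psi_e\}$ and $\{\psi_e-\psi_{e'}:|e-e'|\leq\eta m\}$ have bracketing numbers at most $C(1+x^{-8})$, uniformly in $m$. For both, the last term in Lemma~\ref{lem:br} is at most
\[
C\theta^{-1}\mathcal L(\theta)\,\E\Psi_m^2\one_{\Psi_m>\sqrt d\,\theta/\mathcal L(\theta)}.
\]
Applying the lemma to the first class with a constant $\theta$ gives
\begin{equation}\label{eq:Y}
\E\max_{\T_m}|Y_m|\leq C\quad\text{for all }m,d\geq1.
\end{equation}
Applying it to the second class with $\theta=C\sqrt\eta$ shows that $Y_n$ satisfies \eqref{eq:equi}. Its finite-dimensional distributions converge by Lindeberg's theorem and the uniform integrability of $\Psi_n^2$. Therefore,
\[
Y_n\Rightarrow pM_p(t-s)^{(p-1)/2}G(s,t).
\]

Take $V_n=\rho_n$ and $L_n(k,l)=a_{l-k}/\sqrt n$ in Lemma~\ref{lem:root}. Off the diagonal, $\sqrt d\,U_n=Y_n/(pM_pL_n^{p-1})$. By Theorem~\ref{thm:mom}, this field converges to $G$ on $\{t-s\geq\eta\}$ for each $\eta>0$. It remains to show that, for each $\eps>0$,
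\begin{equation}\label{eq:small}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}
\P\Big\{\max_{1\leq l-k\leq\eta n}\sqrt d\,|U_n(k,l)|>\eps\Big\}=0.
\end{equation}

Let $\eta\leq1/2$, and allow the constants to depend on $\eps$. Let $m$ run over the numbers $1,2,4,\ldots$ not exceeding $2\eta n$. Every pair with $m/2<l-k\leq m$ lies in one of at most $2n/m$ windows $[jm,(j+2)m]$. Since $a_{l-k}\geq c\sqrt m$, the maximum of $\sqrt d\,|U_n|$ over such pairs in one window is stochastically bounded by $C\sqrt{m/n}\max|Y_{2m}|$. Put $x=c\sqrt{n/m}$, and note that $x\sqrt d\to\infty$ uniformly in $m$. Use Lemma~\ref{lem:HJ} with \eqref{eq:Y}, and then \eqref{eq:tail} with $r=4p$. For large $n$,
\begin{align*}
\P\{\max|Y_{2m}|>x\}
&\leq Cx^{-4}+Cd\,\P\{\Psi_{2m}>cx\sqrt d\}\\
&\leq Cx^{-4}+Cdm\,\P\{|\xi|^{2p}>c\,m^{p-1}nd\}.
\end{align*}
Thus the probability in \eqref{eq:small} is at most
\[
C\eta+C\sum_mnd\,\P\{|\xi|^{2p}>c\,m^{p-1}nd\}.
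\]
If $p>1$, the sum is bounded by $C\,\E|\xi|^{2p}\one_{|\xi|^{2p}>cnd}$, because $\sum_mm^{1-p}$ is a geometric series. If $p=1$, the third moment bounds it by $C(nd)^{-1/2}\log n$. Both bounds tend to zero, which proves \eqref{eq:small}.
\end{proof}

\section{Expansion of the Gromov--Hausdorff distance}\label{sec:GH}

For a pseudometric $\rho$ on $\{0,\ldots,n\}$, let $D(\rho)$ be the infimum of the distortions of its correspondences with the Wiener spiral. Identifying points at distance zero does not change this infimum, so $D_n=D(\rho_n)$ by \eqref{eq:GH}. A correspondence is a cover of $[0,1]$ by nonempty \emph{cells} $A_0,\ldots,A_n$, with distortion
\[
\max_{k,l}\ \sup_{x\in A_k,\,y\in A_l}\big|\rho(k,l)-\sqrt{|x-y|}\big|.
\]
We may and do take the cells closed.

Related exact descriptions of $d_{GH}$ are known near finite spaces in general position \cite{IT} and for subsets of a segment \cite{AMMVZ}. The use of connectedness in lower bounds, as below, is a standard device.

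\begin{theorem}[First-order expansion at the Wiener spiral]\label{thm:det}
Let $0=a_0\leq a_1\leq\cdots$ be any sequence with $a_k-\sqrt k\to0$, and define $\kappa$ by \eqref{eq:kappa}. Let $\eps_n>0$, $\eps_n\to0$ and $1/(\eps_n\sqrt n)\to\lambda<\infty$. Suppose that $g\in\sC_0$ and that deterministic pseudometrics $\rho_n$ on $\{0,\ldots,n\}$ satisfy
\begin{equation}\label{eq:exp}
\rho_n(k,l)=a_{l-k}/\sqrt n+\eps_ng(k/n,l/n)+o(\eps_n)
\end{equation}
uniformly on $\T_n$. Then $D(\rho_n)/\eps_n\to\max\{\Lambda(g),\lambda\kappa\}$.
\end{theorem}

\begin{proof}
If $(s,t)\in\T$ and $m=\nt-\ns$, then $|n(t-s)-m|\leq1$. Therefore,
\begin{equation}\label{eq:round}
\big|a_{\nt-\ns}-\sqrt{n(t-s)}\big|\leq\kappa,
\end{equation}
and the left-hand side tends to zero uniformly on $\{t-s\geq\eta\}$ for each $\eta>0$.

\emph{Upper bound.} First, the infimum in \eqref{eq:Lambda} may be restricted to Lipschitz functions. Indeed, for an admissible $h$ and $\tau\in(0,1)$, the function $h_\tau(t)=\int_0^1h((1-\tau)t+\tau z)\,dz$ is Lipschitz, and
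\[
\partial h_\tau(s,t)=\sqrt{1-\tau}\int_0^1\partial h\big((1-\tau)s+\tau z,(1-\tau)t+\tau z\big)\,dz.
\]
Uniform continuity of $g$ gives $\sup|g-\partial h_\tau|\leq\sup|g-\partial h|+o(1)$ as $\tau\downarrow0$. Subtracting an affine function restores the boundary values, at a cost of at most $|h_\tau(1)-h_\tau(0)|/2\to0$.

Fix a Lipschitz $h$ with $h(0)=h(1)=0$. For large $n$, the map $\phi_n(t)=t+\eps_nh(t)$ is an increasing bijection of $[0,1]$, and
\[
\sqrt{\phi_n(t)-\phi_n(s)}=\sqrt{t-s}+\eps_n\partial h(s,t)+O(\eps_n^2)
\]
uniformly in $s<t$. Use the correspondence $\{(\nt,\phi_n(t)):t\in[0,1]\}$, and treat $t-s\geq\eta$ and $t-s<\eta$ separately. By \eqref{eq:exp} and \eqref{eq:round},
\[
\limsup_{n\to\infty}\frac{D(\rho_n)}{\eps_n}
\leq\max\Big\{\sup|g-\partial h|,\ \lambda\kappa+\sup_{t-s<\eta}|g-\partial h|\Big\}.
\]
The last supremum vanishes as $\eta\downarrow0$. Taking the infimum over $h$ proves the upper bound.

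For the lower bounds, consider along a subsequence any correspondences whose distortions $\delta_n$ satisfy $\delta_n/\eps_n\to\Gamma<\infty$.

\emph{Proof that $\Gamma\geq\lambda\kappa$.} Fix $k\geq1$. Uniformly in $i,j$,
\begin{equation}\label{eq:lag}
\begin{aligned}
\rho_n(i,j)&\leq a_{k-1}/\sqrt n+o(\eps_n)&&\text{if }|i-j|<k,\\
\rho_n(i,j)&\geq a_k/\sqrt n-o(\eps_n)&&\text{if }|i-j|\geq k.
\end{aligned}
\end{equation}
For $|i-j|\leq n\eps_n$, this holds because $(a_m)$ is monotone and $g$ vanishes on the diagonal. For the other pairs, $\rho_n(i,j)\geq\sqrt{\eps_n}-C\eps_n$, which is eventually larger than $a_k/\sqrt n$.

Split the cells into $\lceil(n+1)/k\rceil$ groups with at most $k$ consecutive labels each. As they cover $[0,1]$, the union of some group has Euclidean diameter at least $(k+o(1))/n$. By \eqref{eq:lag}, $\Gamma\geq\lambda(\sqrt k-a_{k-1})$.

Next, list the cells in the order of their minima $0=z_0\leq z_1\leq\cdots\leq z_n$. By averaging, there is $j\geq1$ with
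\[
z_{j+k-1}-z_j\leq\frac{k-1}{n-k+1}.
\]
The cells in positions $0,\ldots,j-1$ have a closed union containing $\{0\}\cup[0,z_j)$, so one of them contains $z_j$. Hence $[z_j,z_{j+k-1}]$ meets at least $k+1$ cells, and two of their labels differ by at least $k$. By \eqref{eq:lag}, $\Gamma\geq\lambda(a_k-\sqrt{k-1})$. Since $k$ is arbitrary, $\Gamma\geq\lambda\kappa$.

\emph{Proof that $\Gamma\geq\Lambda(g)$.} For large $n$, no cell contains both $0$ and $1$. We can therefore select $\phi_n(t)\in A_{\nt}$ for $t\in[0,1]$ so that $\phi_n$ takes both values $0$ and $1$. Reflecting the cells if necessary, assume that $\phi_n(0)\leq\phi_n(1)$. By \eqref{eq:exp} and \eqref{eq:round}, $\sqrt{|\phi_n(t)-\phi_n(s)|}$ is within $C\eps_n$ of $\sqrt{|t-s|}$. Hence,
\begin{equation}\label{eq:rigid}
\big||\phi_n(t)-\phi_n(s)|-|t-s|\big|\leq C\eps_n\big(\sqrt{|t-s|}+\eps_n\big).
\end{equation}
The pair $(0,1)$ gives $\phi_n(0)\leq C\eps_n$, and then the pairs $(0,t)$ give $|\phi_n(t)-t|\leq C\eps_n$. So the functions $h_n(t)=(\phi_n(t)-t)/\eps_n$ are uniformly bounded. By Tychonoff's theorem, they have a cluster point $h$ in the topology of pointwise convergence. For fixed $s<t$,
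\[
\rho_n(\ns,\nt)-\sqrt{|\phi_n(t)-\phi_n(s)|}
=\eps_n\big(g(s,t)-\partial h_n(s,t)\big)+o(\eps_n).
\]
It follows that $\sup|g-\partial h|\leq\Gamma$. In particular, $\partial h$ is bounded, so $h$ is continuous.

To check the boundary values, choose $w_n$ with $\phi_n(w_n)=0$. Then $w_n\leq C\eps_n$. For fixed $t>0$ and large $n$, \eqref{eq:rigid} yields
\[
0\leq\phi_n(0)=\big(\phi_n(t)-\phi_n(w_n)\big)-\big(\phi_n(t)-\phi_n(0)\big)
\leq C\eps_n(\sqrt t+\eps_n).
\]
Thus $0\leq h(0)\leq C\sqrt t$ for all $t>0$, that is, $h(0)=0$. The same argument with a point where $\phi_n=1$ gives $h(1)=0$. Hence $\Lambda(g)\leq\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The correspondence $\{(\nt,t):t\in[0,1]\}$ shows that
\[
D_n\leq\max_{\T_n}\big|\rho_n(k,l)-\sqrt{(l-k)/n}\big|+n^{-1/2}.
\]
So (ii) follows from \eqref{eq:rate}. Part (i) follows from Theorem~\ref{thm:var} if $p\leq2$, and from (ii) with $q=p$ if $p>2$.

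For (iii), note that the fields in Theorem~\ref{thm:unc} and their limit take values in a common separable space of bounded functions. By Skorokhod's representation, we may assume that they converge uniformly almost surely. Each field determines $\rho_n$, and hence $D_n$. Now apply Theorem~\ref{thm:det} pathwise, with $\sqrt k$ in place of $a_k$, $\eps_n=d^{-1/2}$, $g=G$ and $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Theorem~\ref{thm:mom}, the sequence $(a_k)$ satisfies the assumptions of Theorem~\ref{thm:det}. Use Skorokhod's representation in Theorem~\ref{thm:ind}. If $\lambda<\infty$, then \eqref{eq:exp} holds almost surely with $\eps_n=d^{-1/2}$ and $g=G$. If $\lambda=\infty$, it holds with $\eps_n=n^{-1/2}$ and $g=0$. Theorem~\ref{thm:det} gives the claim in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
We use the bounds
\begin{equation}\label{eq:low}
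D_n\geq\big|\max\rho_n-1\big|,\qquad
D_n\geq\min_{k<J\leq l}\rho_n(k,l),\quad1\leq J\leq n.
\end{equation}
The first compares diameters. The second holds because the nonempty closed sets $\bigcup_{k<J}A_k$ and $\bigcup_{l\geq J}A_l$ cover $[0,1]$ and so intersect.

(i) For fixed $n$, the law of large numbers gives $\rho_n(0,1)\to\infty$ in probability as $d\to\infty$. It suffices to let $d(n)$ grow fast enough.

In the remaining parts, $\xi=\chi\sN$, where $\chi$ is independent of $\sN$ and $\P\{\chi>x\}=(x/x_0)^{-\alpha}$ for $x\geq x_0$. Here $\alpha>\max(p,q,2)$, and $x_0$ is chosen so that $\E\chi^2=1$. Then $\P\{|\xi|>x\}$ is of order $x^{-\alpha}$, and $\E|\xi|^q<\infty$. Let $\chi_1,\chi_2,\ldots$ be independent copies of $\chi$.

(ii) Choose $\alpha$ with $1/2-1/\alpha<\gamma$. Put $\xi_{j,i}=\chi_j\sN_{j,i}$, where the $\sN_{j,i}$ are independent standard normal variables, independent of the $\chi_j$. The components are uncorrelated. Given the $\chi_j$, the vector $(W_{l,i}-W_{k,i})_{i\leq d}$ is a standard Gaussian vector multiplied by $(\sum_{k<j\leq l}\chi_j^2)^{1/2}$. By Hoeffding's inequality, with probability at least $1-n^2e^{-cd}$, each of these Gaussian vectors has at least $d/4$ components exceeding $1/2$ in absolute value. On this event, \eqref{eq:low} gives $D_n\geq cn^{-1/2}\max_{j\leq n}\chi_j$. The claim follows, since $n^{-1/\alpha}\max_{j\leq n}\chi_j$ converges in distribution to a positive variable.

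(iii) Take independent components and $\alpha<\max(2p,3)$. First let $p\leq3/2$, so that $\alpha<3$. Put $Q=n^{-1}\sum_{j\leq n}\chi_j^2$. For fixed $n$ and $d\to\infty$,
\[
\max\rho_n\to a_n/\sqrt n=(\E Q^{p/2})^{1/p}
\]
in probability. Since $\E Q=1$ and $x^{p/2}$ is strictly concave,
\[
1-\E Q^{p/2}=\E\Big(1+\frac p2(Q-1)-Q^{p/2}\Big)
\geq c\,\P\Big\{\max_{j\leq n}\chi_j^2\geq2n\Big\}\geq cn^{1-\alpha/2}.
\]
If $d(n)\geq n$ grows fast enough, then \eqref{eq:low} gives $\sqrt n\,D_n\geq cn^{(3-\alpha)/2}$ with probability tending to one.

Now let $p>3/2$, so that $p<\alpha<2p$. Take $d=n$, choose $1/p<\theta<2/\alpha$, and fix $m\geq1$. The following three events have probabilities tending to one.
\begin{itemize}
\item Some entry satisfies $|\xi_{J,I}|>n^\theta$, since $n^{2-\theta\alpha}\to\infty$.
\item No component has two entries less than $m$ steps apart which both exceed $n^\theta/(2m)$ in absolute value, since $n^{2-2\theta\alpha}\to0$.
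\item We have $\sqrt n\,\rho_n(k,l)\geq c\sqrt{l-k}$ on $\T_n$, by $\chi\geq x_0$ and the argument in (ii).
\end{itemize}
On their intersection, let $k<J\leq l$. If $l-k\leq m$, the $I$-th component gives $\sqrt n\,\rho_n(k,l)\geq cn^{\theta-1/p}$. Otherwise $\sqrt n\,\rho_n(k,l)\geq c\sqrt m$. As $m$ is arbitrary and $c$ does not depend on it, \eqref{eq:low} shows that $\sqrt n\,D_n\to\infty$ in probability.
\end{proof}

\end{document}
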